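\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sym}{\mathcal{S}}
\newcommand{\pen}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title[Number of equilibria in semidefinite games]{On the maximal number of Nash equilibria in semidefinite games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A zero-sum semidefinite game is solved by one semidefinite program, and Elliott, Ickstadt, Theobald and Tsigaridas (2026) proved a converse under a constraint qualification. We determine how far general two-player semidefinite games are from this convex picture, measured by the number of their Nash equilibria.

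Let the strategies be real density matrices of orders $m$ and $n$. For $4\le m\le n$, we show that the maximal number of connected components of the equilibrium set is $(2n/m)^{\Theta(m^2)}$. For $m=n$ this is $2^{\Theta(n^2)}$, whereas earlier constructions gave $2^{\Theta(n)}$. For fixed $m\ge 2$, the maximal number of equilibria of a generic game is $\Theta(n^{m(m+1)/2})$. Both for $m=n$ and for fixed $m$, the lower bounds are achieved by games of rank one, that is, by zero-sum games with one product term added.
The proofs combine (i)~a bihomogeneous count for semidefinite complementarity systems, (ii)~a passage from singular points of spectrahedra to equilibria, and (iii)~degenerations that place quadratically many independent equations in one Schur complement. We also obtain spectrahedra of order $n$ with $2^{\Omega(n^2)}$ vertices.
\end{abstract}

\maketitle

\section{Introduction}

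Semidefinite games, introduced by Ickstadt, Theobald and Tsigaridas \cite{ITT}, arise from bimatrix games when probability vectors are replaced by real density matrices. In the zero-sum case they are closely tied to semidefinite programming. The optimal strategies are the solutions of a semidefinite program (SDP) \cite{ITT}. Conversely, Elliott, Ickstadt, Theobald and Tsigaridas \cite{EITT} reduce every primal-dual pair of SDPs that satisfies a constraint qualification to a zero-sum semidefinite game. This extends the equivalence of linear programs and matrix games \cite{Dantzig,Adler,vS24}.

For bimatrix games, the link to linear programming continues beyond the zero-sum case. The equilibria with given supports form a convex set described by linear constraints. Hence the equilibrium set of an $m\times n$ game has at most $2^{m+n}$ connected components. For nondegenerate $n\times n$ games, the maximal number of equilibria lies between roughly $2.414^n$ \cite{vS99} and $2.598^n$ \cite{Keiding}. For fixed $m$ it is $O(n^{\lfloor m/2\rfloor})$, by the upper bound theorem for polytopes. Kannan and Theobald \cite{KT} measure the distance from the zero-sum case by the rank of the sum of the two payoffs. Already rank one allows $2^n-1$ equilibria \cite{AGMSvS}.

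In a semidefinite game the supports are subspaces, so they cannot be enumerated. The games on $n\times n$ matrices constructed in \cite{ITT} have $c^n$ components of equilibria for a constant $c$, and they beat the bimatrix construction of \cite{vS99}. To our knowledge, no faster growth was known. See \cite{ITTV} for the computation of a single equilibrium.

Our goal is to find the true growth rate. Let $N(m,n)$ be the maximal number of components of the equilibrium set when the players use matrices of orders $m$ and $n$. We prove for $4\le m\le n$ that
\[
 \big\lfloor 2\sqrt{n/m}\big\rfloor^{\lfloor m/4\rfloor^2}\ \le\ N(m,n)\ \le\ (100\,n/m)^{m(m+1)},
\]
see Theorems~\ref{th:upper} and~\ref{th:all}. This determines $\log N(m,n)$ up to an absolute constant factor. For fixed $m\ge2$ and generic games we determine the number itself up to a factor depending on $m$. It is $\Theta(n^{m(m+1)/2})$, see Theorems~\ref{th:upper} and~\ref{th:fixed}.

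For square games and for fixed $m$, our lower bounds come from games of rank one (Theorems~\ref{th:rankone} and~\ref{th:fixed}). So the convexity behind the equivalence in \cite{EITT} is lost at the first possible step. In rank zero the equilibria form one convex set. In rank one, $2^{\Omega(n^2)}$ convex sets can be needed to describe the equilibria of a game on $n\times n$ matrices, and general games have at most $2^{O(n^2)}$ components.

The constructions also apply to convex algebraic geometry. The elliptope of order $n$ has $2^{n-1}$ vertices \cite{LP}. Fawzi and Safey El Din \cite{FS} showed that a convex body with a semidefinite lift of order $n$ has at most $2^{O(n^2)}$ vertices. Corollary~\ref{co:vertices} shows that the exponent $n^2$ cannot be lowered, even for spectrahedra.

Several of our tools have predecessors. The upper bounds use the quadratic program of Mangasarian and Stone \cite{MS} and a count of optimality equations in the spirit of \cite{NRS,FS}. The passage to equilibria adapts imitation games \cite{MT}. For the lower bounds, block diagonal games are too small, since they have only $O(n)$ blocks. We use instead the idea behind Strassen's degeneration of matrix multiplication to $\Omega(n^2)$ independent products \cite{Strassen}; see \cite{VC} for iterated products. The graph that produces bivariate polynomials in Section~\ref{se:fixed} is modeled on the determinantal representations of \cite{BDDHP}.

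Section~\ref{se:prelim} fixes the notation, and Section~\ref{se:upper} proves the upper bounds. Section~\ref{se:nodes} turns singular points of spectrahedra into equilibria, and Section~\ref{se:lower} contains the three constructions. Examples and open questions follow in Sections~\ref{se:examples} and~\ref{se:outlook}.

\section{Preliminaries}\label{se:prelim}

Let $\sym_n$ be the space of real symmetric $n\times n$ matrices, with inner product $\langle X,Y\rangle=\tr(XY)$ and dimension $D_n=n(n+1)/2$. Let $\Delta_n=\{X\in\sym_n : X\succeq0,\ \tr X=1\}$ and $[n]=\{1,\dots,n\}$. We write $\pi$ for the orthogonal projection onto the traceless matrices.

\subsection{Semidefinite games}
A \emph{game on $\sym_m\times\sym_n$} is given by linear maps $A:\sym_n\to\sym_m$ and $B:\sym_m\to\sym_n$. The players choose $X\in\Delta_m$ and $Y\in\Delta_n$ and receive
\[
 p_1(X,Y)=\langle X,A(Y)\rangle,\qquad p_2(X,Y)=\langle B(X),Y\rangle .
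\]
Any two biaffine functions on $\Delta_m\times\Delta_n$ extend uniquely to such payoffs. The \emph{rank} of the game is the rank of the bilinear form $p_1+p_2$. Thus rank zero means zero-sum.

A pair $(X,Y)$ is a \emph{(Nash) equilibrium} if each strategy is a best response to the other. The best responses to $X$ are the $Y\in\Delta_n$ whose range lies in the top eigenspace of $B(X)$, and similarly for player~1. So $(X,Y)$ is an equilibrium if and only if there are $v,w\in\R$ with
\begin{equation}\label{eq:nash}
 S:=vI-A(Y)\succeq0,\quad wI-B(X)\succeq0,\quad XS=0,\quad (wI-B(X))Y=0 .
\end{equation}
The equilibria form a compact semialgebraic set, which is convex in rank zero.

\begin{definition}
$N(m,n)$ is the maximal number of connected components of the equilibrium set of a game on $\sym_m\times\sym_n$. The \emph{generic maximum} $G(m,n)$ is the largest $r$ such that all games in some nonempty open set of games have at least $r$ equilibria.
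\end{definition}

\begin{lemma}\label{le:pad}
Let $m'\ge m$ and $n'\ge n$. For every game on $\sym_m\times\sym_n$ there is a game of the same rank on $\sym_{m'}\times\sym_{n'}$ whose equilibria are those of the given game, padded with zeros.
\end{lemma}

\begin{proof}
By symmetry we may assume $n'=n$. Let $X_1$ and $X_2$ be the diagonal blocks of $X\in\sym_{m'}$ of orders $m$ and $m'-m$. Take the payoffs $p_1(X_1,Y)-\gamma\tr X_2\tr Y$ and $p_2(X_1,Y)+\gamma\tr X_2\tr Y$. For large $\gamma$, every best response of player~1 has $X_2=0$, and thus equals $\diag(X_1,0)$.
\end{proof}

\subsection{Solutions of systems of equations}
A solution of a square system is \emph{nonsingular} if the Jacobian is invertible there. We use the following standard facts.

\emph{Bihomogeneous B\'ezout bound} \cite{MoSo}. Consider $k+\ell$ polynomial equations in $(z,u)\in\mathbb{C}^k\times\mathbb{C}^\ell$, the $i$-th of degree at most $a_i$ in $z$ and at most $b_i$ in $u$. The number of isolated solutions is at most the coefficient of $\alpha^k\beta^\ell$ in $\prod_i(a_i\alpha+b_i\beta)$.

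\emph{Parametric Sard theorem.} Let $\Psi(u,\theta)$ be a smooth map whose derivative in $\theta$ is everywhere surjective. Then $0$ is a regular value of $\Psi(\cdot,\theta)$ for almost all $\theta$. For these $\theta$, a square system $\Psi(\cdot,\theta)=0$ has only nonsingular solutions, and an overdetermined one has no solution.

\emph{Walk expansion.} Let $H$ be the adjacency matrix of an edge-weighted graph, and let $\lambda>\|H\|$. By the Neumann series, the entry $(u,u')$ of $(\lambda I-H)^{-1}$ is a sum over all walks from $u$ to $u'$. A walk of length $j$ contributes $\lambda^{-j-1}$ times the product of its edge weights.

\section{Upper bounds via semidefinite complementarity}\label{se:upper}

\begin{thm}[Upper bounds]\label{th:upper}
Let $2\le m\le n$ and $D=D_m$.
\begin{enumerate}
\item All games in an open dense set have at most $(100\,n/m)^{D}$ equilibria. In particular, $G(m,n)\le(100\,n/m)^{D}$.
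\item $N(m,n)\le(100\,n/m)^{2D}$.
\end{enumerate}
\end{thm}

Both parts follow from a count for systems in which the matrices are large but depend on few variables.

\begin{lemma}\label{le:count}
Let $n_1,n_2\le\nu$, and let $M_j:\R^k\to\sym_{n_j}$ and $\Lambda:\R^k\times\sym_{n_1}\times\sym_{n_2}\to\R^k$ be linear. For almost all $(K_1,K_2,c)\in\sym_{n_1}\times\sym_{n_2}\times\R^k$, the system
\begin{equation}\label{eq:system}
 (K_j+M_j(z))\,Z_j=0\quad(j=1,2),\qquad \Lambda(z,Z_1,Z_2)=c
\end{equation}
has at most $(4k+2)\big(3e\,(1+2\nu/\sqrt k)\big)^k$ real solutions $(z,Z_1,Z_2)$.
\end{lemma}

\begin{proof}
Fix the ranks $s_1,s_2$ of $Z_1,Z_2$. A matrix $Z\in\sym_d$ of rank $s$ with invertible leading $s\times s$ block can be written uniquely as
\[
 Z=\begin{pmatrix}I\\U\end{pmatrix}P\begin{pmatrix}I\\U\end{pmatrix}^{T}
\]
with $P\in\sym_s$ invertible. For $M\in\sym_d$, the equation $MZ=0$ then says that $M_{21}+M_{22}U=0$ and $M_{11}+M_{12}U=0$. Given the first equation, $M_{11}+M_{12}U=M_{11}-U^TM_{22}U$ is symmetric, so only its upper triangle is needed. This leaves $s(d-s)+D_s$ equations, as many as there are entries in $(U,P)$. Their left-hand sides are a surjective linear function of $M$.

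In these coordinates, \eqref{eq:system} is a square system in $z$ and in the $\ell\le\nu(s_1+s_2)$ entries of $(U_1,P_1,U_2,P_2)$. Its derivative in $(K_1,K_2,c)$ is surjective, so for almost all parameters all its solutions are nonsingular.

The first $\ell$ equations do not involve $P_1$ and $P_2$. As a system in $(z,U_1,U_2)$ they are overdetermined unless $D_{s_1}+D_{s_2}\le k$. Hence, for almost all parameters, every solution has $s_1^2+s_2^2\le2k$. This gives $\ell\le2\nu\sqrt k$ and leaves at most $(1+\sqrt{2k})^2\le4k+2$ pairs of ranks.

The first $\ell$ equations have bidegree at most $(1,1)$ and the last $k$ have bidegree at most $(1,3)$. By the B\'ezout bound, the number of nonsingular solutions is at most
\begin{equation}\label{eq:bezout}
 3^k\binom{k+\ell}{k}\le\big(3e\,(1+\ell/k)\big)^k\le\big(3e\,(1+2\nu/\sqrt k)\big)^k .
\end{equation}

It remains to remove the assumption on the leading blocks. The argument also applies after a change of basis $Z_j\mapsto Q_j^TZ_jQ_j$, $M\mapsto Q_j^{-1}MQ_j^{-T}$. We exclude the exceptional parameters for all of the countably many invertible rational $Q_1,Q_2$. For any finite set of solutions with ranks $(s_1,s_2)$, some such change of basis makes all leading blocks invertible. So the size of this set is bounded by \eqref{eq:bezout}.
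\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Fix a game $(A,B)$. Let $z\in\R^D$ be affine coordinates for the pairs $(X,w)$ with $\tr X=1$.

(1) Consider the following system in $(z,Y,S)$, with small $K_1,K_2$, small traceless $C$, and $\tau$ near $1$:
\begin{equation}\label{eq:perturbed}
\begin{array}{rclcrcl}
 (wI-B(X)+K_1)Y&=&0,&\quad& \tr Y&=&\tau,\\
 (X+K_2)S&=&0,&& \pi(S+A(Y))&=&C .
\end{array}
\end{equation}
It has the form \eqref{eq:system} with $k=D$ and $\nu=n$. Since $D\ge m^2/2$ and $4D+2\le3^D$, for almost all parameters it has at most $(36e\,n/m)^D\le(100\,n/m)^D$ solutions.

Put $\sigma=1+\tr K_2$, and define a game close to $(A,B)$ by
\[
 A'(Y)=\tau A(Y)-C\tr Y,\qquad B'(X)=B(\sigma X-K_2\tr X)-K_1\tr X .
\]
Let $(X',Y')$ be an equilibrium of this game, with $v,w$ as in \eqref{eq:nash}. Then $X=\sigma X'-K_2$, $w$, $Y=\tau Y'$ and $S=vI-A'(Y')$ solve \eqref{eq:perturbed}, and this assignment is injective. Thus the games that satisfy the bound are dense. They form a semialgebraic set, which therefore contains an open dense set.

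(2) Write $\diag(wI-B(X),X)=K_0+M(z)$ with $M$ linear. For $W\in\sym_{n+m}$ with diagonal blocks $Y\in\sym_n$ and $S\in\sym_m$, let $L(W)=(\tr Y,\pi(S+A(Y)))$. We regard $L$ as a surjective map to $\R^D$. Consider the programs
\begin{equation}\label{eq:qp}
\begin{array}{rl}
 \min&\langle K_2+M(z),W\rangle+c_1^Tz\\
 \text{s.t.}&K_1+M(z)\succeq0,\quad W\succeq0,\quad L(W)=c_2 .
\end{array}
\end{equation}
The \emph{unperturbed} program has $K_1=K_2=K_0$, $c_1=0$ and $c_2=(1,0)$. It is strictly feasible, and its objective is nonnegative on the feasible set. Let $\mathcal E$ be the set of feasible points with objective value $0$.

By \eqref{eq:nash}, the map $(z,W)\mapsto(X,Y)$ sends $\mathcal E$ onto the set of equilibria. On $\mathcal E$ we have $w=p_2(X,Y)$ and $S=p_1(X,Y)I-A(Y)$, so $\mathcal E$ is compact. It suffices to bound the number $r$ of its components $\mathcal E_1,\dots,\mathcal E_r$.

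Choose pairwise disjoint compact neighborhoods $O_i$ of the $\mathcal E_i$ in $\R^D\times\sym_{n+m}$. There is an $\eta>0$ such that the unperturbed objective exceeds $2\eta$ at all feasible points on the boundaries of the $O_i$. Moving a point of $\mathcal E_i$ slightly towards a strictly feasible point gives a strictly feasible point in $O_i$ with value below $\eta$.

Now perturb $(K_1,K_2,c_1,c_2)$ slightly. By compactness, the objective still exceeds $\eta$ at all feasible boundary points. Since $L$ is surjective, each $O_i$ still contains a strictly feasible point with value below $\eta$. Hence the perturbed program has a local minimizer in the interior of each $O_i$.

A local minimizer also minimizes the linearized objective over the convex feasible set. By Slater's condition, there are multipliers $Z\in\sym_{n+m}$ and $y\in\R^D$ with
\[
\begin{array}{rclcrcl}
 (K_1+M(z))\,Z&=&0,&\quad& M^*(Z-W)&=&c_1,\\
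 (K_2+M(z)-L^*(y))\,W&=&0,&& L(W)&=&c_2 .
\end{array}
\]
This has the form \eqref{eq:system} in the $k=2D$ variables $(z,y)$, with $\nu=n+m\le2n$. Choose the perturbation so that Lemma~\ref{le:count} applies. As $k\ge m^2$ and $4k+2\le2^k$, we obtain $r\le(30e\,n/m)^{2D}$.
\end{proof}

\section{From nodes of spectrahedra to equilibria}\label{se:nodes}

In this section $2\le\mu<n$ and $D=D_\mu$. A \emph{pencil} is an affine map $\pen:\R^{D-1}\to\sym_n$, written in blocks as
\[
 \pen(x)=\begin{pmatrix}Q(x)&E(x)^T\\E(x)&F(x)\end{pmatrix},\qquad Q(x)\in\sym_\mu .
\]
On the open set of all $(x,w)\in\R^D$ with $wI\succ F(x)$, define
\[
 \Phi=wI-Q-E^T(wI-F)^{-1}E\ \in\sym_\mu,\qquad
 V=\begin{pmatrix}I\\(wI-F)^{-1}E\end{pmatrix}.
\]
Thus $\Phi$ is a Schur complement of $wI-\pen(x)$, and $\Phi=0$ is a square system.

\begin{definition}
A \emph{regular node} of $\pen$ is a nonsingular solution $(x,w)$ of $\Phi=0$.
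\end{definition}

At a regular node, $w$ is the top eigenvalue of $\pen(x)$, and the $\mu$ columns of $V$ are a basis of its eigenspace. In particular, different nodes have different $x$. For $\mu=2$, such points are nodes of a three-dimensional spectrahedron as studied in \cite{ORSV}.

Given finitely many nodes, we choose an affine bijection $X\mapsto x$ from the trace-one matrices in $\sym_\mu$ to $\R^{D-1}$ under which they all correspond to positive definite matrices. For $C_0,\dots,C_{D-1}\in\sym_n$, we then obtain a game on $\sym_\mu\times\sym_n$ with payoffs
\begin{equation}\label{eq:game}
 p_1=\langle C_0,Y\rangle+\sum_{i=1}^{D-1}x_i\langle C_i,Y\rangle,\qquad p_2=\langle\pen(x),Y\rangle .
\end{equation}
Every game on $\sym_\mu\times\sym_n$ has this form. We call an equilibrium \emph{stable} if it is isolated and each of its neighborhoods contains an equilibrium of every sufficiently close game.

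\begin{lemma}\label{le:node}
Let $(x,w)$ be one of the chosen regular nodes, and let $X\succ0$ correspond to $x$. Suppose that the linear system
\begin{equation}\label{eq:P}
 \langle C_i,VPV^T\rangle=0\quad(i\in[D-1]),\qquad \tr(VPV^T)=1
\end{equation}
has a unique solution $P\in\sym_\mu$, and that $P\succ0$. Then $(X,VPV^T)$ is a stable equilibrium of the game \eqref{eq:game}.
\end{lemma}

\begin{proof}
The range of $Y=VPV^T$ is the top eigenspace of $\pen(x)$, and $p_1(\cdot,Y)$ is constant. So $(X,Y)$ is an equilibrium.

Let $(X',Y')$ be a nearby equilibrium. Then $Y'$ has rank at least $\mu$, so the top eigenvalue $w'$ of $\pen(x')$ has multiplicity at least $\mu$. Since $w'I\succ F(x')$, this means $\Phi(x',w')=0$. Regularity gives $(x',w')=(x,w)$, and hence $Y'=VP'V^T$ for some $P'$. As $X'\succ0$ is a best response, $p_1(\cdot,Y')$ is constant. Thus $P'$ solves \eqref{eq:P}, and $P'=P$.

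Under a small change of the game, the node persists by the implicit function theorem. The nonsingular square system \eqref{eq:P} also changes only slightly. This gives a nearby equilibrium.
\end{proof}

\begin{lemma}\label{le:transfer}
\begin{enumerate}
\item If a pencil has $r$ regular nodes, then some game on $\sym_\mu\times\sym_n$ has $r$ stable equilibria.
\item For small $\eps>0$, let $\pen^\eps$ be pencils with $r\ge2$ regular nodes, whose matrices $V$ converge as $\eps\to0$. Suppose that for $i=2,\dots,D-1$, nonzero multiples of $\partial\pen^\eps/\partial x_i$ converge to $\diag(T_i,0)$, where $T_2,\dots,T_{D-1}\in\sym_\mu$ are traceless and linearly independent. Then some game of rank one on $\sym_\mu\times\sym_n$ has $r$ stable equilibria.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Take $C_i=\diag(T_i,0)$ for a basis $T_1,\dots,T_{D-1}$ of the traceless matrices. The leading block of $VPV^T$ is $P$. Hence \eqref{eq:P} has the unique solution $P=I/\tr(V^TV)$, and Lemma~\ref{le:node} applies.

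(2) Choose $T_1$ to complete the given matrices to such a basis. Put
\[
 C_0=-\pen^\eps(0),\qquad C_1=\diag(T_1,0),\qquad C_i=-\partial\pen^\eps/\partial x_i\quad(i\ge2).
\]
After scaling its equations, the system \eqref{eq:P} at each node converges to a system as in (1). So for small $\eps$ it has a unique solution, which is positive definite, and Lemma~\ref{le:node} applies. Moreover,
\[
 p_1+p_2=x_1\,\langle C_1+\partial\pen^\eps/\partial x_1,\,Y\rangle
\]
has rank at most one. The rank is not zero, since the equilibrium set is not convex.
\end{proof}

\section{Games with many equilibria}\label{se:lower}

Our three constructions follow one pattern. The pencil depends polynomially on a parameter $\eps$. We divide the coordinates of $\Phi$ by suitable powers of $\eps$, so that they remain analytic at $\eps=0$. Setting $\eps=0$ gives the \emph{limit system}. Consider a nonsingular solution of the limit system at which $wI\succ F$ holds for $\eps=0$. By the implicit function theorem it continues to a regular node for all small $\eps>0$, and the matrix $V$ of this node converges as $\eps\to0$.

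In the first two constructions $\mu=2t$. The first $\mu$ coordinates consist of $t$ \emph{left} and $t$ \emph{right} coordinates, both indexed by $[t]$. The $D_\mu-1$ variables of the pencil are $t^2$ scalars, one for each pair $(i,j)\in[t]^2$, and a traceless matrix $z\in\sym_\mu$ whose left-right block is zero. In both cases, the two diagonal blocks of $\Phi$ contribute the equation $wI-z=0$ to the limit system. This is a nonsingular linear system with solution $w=0$, $z=0$.

\subsection{Games of rank one}

\begin{thm}[Rank one]\label{th:rankone}
For every $t\ge1$ there is a game of rank one on $\sym_{2t}\times\sym_{4t-1}$ with at least $2^{t^2}$ stable equilibria. Hence, for $4\le m\le n$, some game of rank one on $\sym_m\times\sym_n$ has at least $2^{\lfloor m/4\rfloor^2}$ isolated equilibria.
\end{thm}

\begin{proof}
Let $k=t^2$. Enumerate $[t]^2$ as $(i_g,j_g)$, $g\in[k]$, in such a way that $|i_g-j_g|$ is nondecreasing. Let $x_g$ be the variable of the $g$-th pair, and put $\eps_g=\eps^{4^g}$. Let $T_g\in\sym_\mu$ have ones in the two positions that join left $i_g$ and right $j_g$, and zeros elsewhere.

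The matrix $E$ has $2t-1$ rows, indexed by $h=2,\dots,2t$. For each $g$, row $i_g+j_g$ has the entry $\eps_gx_g$ in left column $i_g$ and in right column $j_g$. A row and a column determine at most one $g$, so these prescriptions do not conflict. All other entries are zero. Finally, let
\[
 F=-I,\qquad Q=z-\sum_{g=1}^{k}\eps_g^2\,T_g+\sum_{g=1}^{k-1}\eps_g^3\,x_{g+1}T_g .
\]
Then $\Phi=wI-Q-E^TE/(1+w)$.

Consider the left-right entry $(i,j)=(i_g,j_g)$ of $E^TE$. Row $i+j$ contributes $\eps_g^2x_g^2$. A row $i+j+\delta$ with $\delta\ne0$ contributes either zero or the product of the entries belonging to $(i,j+\delta)$ and $(i+\delta,j)$. Since
\[
 \max\{|i-j-\delta|,\ |i-j+\delta|\}>|i-j|,
\]
one of these two pairs comes after the $g$-th. The product is therefore divisible by $\eps_{g+1}=\eps_g^4$. It follows that
\[
 \eps_g^{-2}\,\Phi_{i_gj_g}=1-\frac{x_g^2}{1+w}+O(\eps).
\]
The limit system is $w=0$, $z=0$, $x_g^2=1+w$ for $g\in[k]$. It has $2^k$ solutions, all nonsingular.

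For $g<k$ we have
\[
 \eps_g^{-3}\,\partial\pen/\partial x_{g+1}=\diag(T_g,0)+O(\eps_g).
\]
The derivatives with respect to the coordinates of $z$ are the matrices $\diag(T,0)$, where $T$ runs through a basis of the space of all $z$. These $T$ and $T_1,\dots,T_{k-1}$ are traceless and linearly independent. So Lemma~\ref{le:transfer}(2) applies. The last statement follows from Lemma~\ref{le:pad} with $t=\lfloor m/4\rfloor$.
\end{proof}

\subsection{Arbitrary formats}
When player~2 has more room, we replace the squares by polynomials of higher degree.

\begin{thm}[All formats]\label{th:all}
For $t\ge1$ and $q\ge2$ there is a game on $\sym_{2t}\times\sym_{n_0}$, for some $n_0\le q^2t$, with at least $q^{t^2}$ stable equilibria. Hence, for $4\le m\le n$, some game on $\sym_m\times\sym_n$ has at least $\lfloor2\sqrt{n/m}\rfloor^{\lfloor m/4\rfloor^2}$ isolated equilibria.
\end{thm}

\begin{proof}
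We build a weighted graph on vertices $(s,h)$, arranged in layers $s=0,\dots,q$. The vertices $(0,qi)$ and $(q,qj)$, for $i,j\in[t]$, are the left and right coordinates. The \emph{inner} vertices are the integer points $(s,h)$ with $0<s<q$ and $q\le h\le qt$. In total there are $n_0\le2t+(q-1)qt\le q^2t$ vertices.

Put $\kappa=qt^2$. For each $(i,j)\in[t]^2$, add the path through the vertices
\[
 \big(s,\ qi+s(j-i)\big),\qquad s=0,\dots,q,
\]
and give its $s$-th edge, $s\in[q]$, the weight $\eps^{\kappa+(j-i)^2}(x_{ij}-s)$. An edge determines first $j-i$ and then $i$, so the paths are edge-disjoint. Let $\pen$ be the weighted adjacency matrix plus $\diag(z,-I)$. Since $q\ge2$, we have $Q=z$.

By the walk expansion, the left-right entry $-\Phi_{ij}$ is a sum over the walks from $(0,qi)$ to $(q,qj)$ whose other vertices are inner. A walk of length $\ell$ contributes $(1+w)^{1-\ell}$ times the product of its weights. Every such walk has length at least $q$.

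A walk of length $q$ changes $h$ by amounts $\delta_1,\dots,\delta_q$ with sum $q(j-i)$. Its order in $\eps$ is
\[
 q\kappa+\sum_s\delta_s^2\ \ge\ q\kappa+q(j-i)^2=:e_{ij}.
\]
Equality holds only if all $\delta_s$ equal $j-i$, that is, only for the path of $(i,j)$. A longer walk has order at least $(q+1)\kappa=q\kappa+qt^2>e_{ij}$. Therefore
\[
 -\eps^{-e_{ij}}\,\Phi_{ij}=(1+w)^{1-q}\prod_{s=1}^q(x_{ij}-s)+O(\eps).
\]
The limit system has the $q^{t^2}$ nonsingular solutions $w=0$, $z=0$, $x_{ij}\in[q]$, and Lemma~\ref{le:transfer}(1) applies.

For the last statement take $t=\lfloor m/4\rfloor$ and $q=\lfloor2\sqrt{n/m}\rfloor$. Then $q^2t\le n$, and we use Lemma~\ref{le:pad}.
\end{proof}

\subsection{One player of fixed order}\label{se:fixed}
To match the exponent $D_m$ of Theorem~\ref{th:upper}(1), each of the $D_m$ equations in $\Phi=0$ has to contribute a factor of order $n$. This includes the equation that determines the eigenvalue $w$.

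\begin{thm}[Sharp exponent]\label{th:fixed}
Let $m\ge2$, $D=D_m$, and suppose that $q=\lfloor n/(3mD)\rfloor\ge2$. Then some game of rank one on $\sym_m\times\sym_n$ has at least $(q-1)^D$ stable equilibria. In particular, $G(m,n)\ge(q-1)^D$.
\end{thm}

We need two lemmas. Put $L=3q-1$.

\begin{lemma}\label{le:gadget}
Let $f(\xi,\eta)=\sum c_{ab}\xi^a\eta^b$, where $0\le a<q$ and $0\le b<2q$. There is a symmetric matrix $H_f(x,\delta)$, indexed by $0,\dots,L$, which is affine in $x$, polynomial in $\delta$ and divisible by $\delta$, such that for $w>0$
\[
 \big((wI-H_f)^{-1}\big)_{0L}=\delta^L\big(w^{-2}f(x/w,1/w)+O(\delta)\big).
\]
\end{lemma}

\begin{proof}
Let $H_f$ be the adjacency matrix of the graph with the following edges:
\[
\begin{array}{lll}
 \{a-1,a\}&\text{of weight }\delta x&(1\le a<q),\\
 \{L-b,L-b+1\}&\text{of weight }\delta&(1\le b<2q),\\
 \{a,L-b\}&\text{of weight }c_{ab}\,\delta^{L-a-b}&(0\le a<q,\ 0\le b<2q).
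\end{array}
\]
Each edge $\{u,u'\}$ carries the factor $\delta^{|u-u'|}$. So every walk from $0$ to $L$ has order at least $L$, and only increasing walks can have order $L$. The increasing walks are $0,1,\dots,a,L-b,\dots,L$. Such a walk has $a+b+1$ edges and contributes $\delta^Lc_{ab}x^aw^{-a-b-2}$.
\end{proof}

\begin{lemma}\label{le:zeros}
Let $\rho(\xi)=\sum_{s=1}^q(1-s\xi)^{-1}$. Some real linear combination of the functions $\xi^a\rho(\xi)^{-b}$, $0\le a,b<q$, has $q^2-1$ simple zeros in the interval $(0,1/q)$.
\end{lemma}

\begin{proof}
The rational function $\rho$ has degree $q$, so $1,\xi,\dots,\xi^{q-1}$ is a basis of $\R(\xi)$ over $\R(\rho)$. Hence the $q^2$ given functions are linearly independent over $\R$. They are analytic on the interval, so their Wronskian is nonzero at some point $\xi_0$ of it.

On a small enough interval around $\xi_0$, no nontrivial combination has $q^2$ zeros, counted with multiplicity. Otherwise, by Rolle's theorem and compactness, some nontrivial combination would vanish to order $q^2$ at $\xi_0$. Now choose a nontrivial combination that vanishes at $q^2-1$ distinct points of this small interval. All these zeros are simple.
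\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:fixed}]
Let $\mu=m$ and $k=D-1$. The reflections $I-2uu^T$, $\|u\|=1$, together with $I$, span $\sym_m$. So there is a basis $I,R_1,\dots,R_k$ of $\sym_m$ with $R_g^2=I$ for all $g$. Put $T_g=\pi(R_g)$. Then $I,T_1,\dots,T_k$ is a basis as well.

Let $f_1=\sum_{a,b<q}c_{ab}\xi^a\eta^{2b}$, with the coefficients from Lemma~\ref{le:zeros}. For $g\ge2$ let $f_g=\prod_{s=1}^{q-1}(\xi-s)$. Put $\eps_g=\eps^{(L+4)^g}$ and $H_g=H_{f_g}(x_g,\eps_g)$. Define
\[
 Q=\sum_{g=1}^{k-1}\eps_g^{L+3}\,x_{g+1}T_g,\qquad
 F=\diag\big(x_1\diag(1,\dots,q),\,H_1,\dots,H_k\big)\otimes I_m .
\]
The corresponding blocks of $E$ are $\mathbf 1\otimes I_m$, where $\mathbf 1\in\R^q$ is the all-ones vector, and
\[
 \eps_g\,(e_0\otimes I_m+e_L\otimes R_g),\qquad g\in[k],
\]
where $e_0,\dots,e_L$ are the unit vectors. This pencil has order $m(1+q+3qk)\le3mDq\le n$. We pad it with zero rows and columns to order $n$, which does not affect $\Phi$ for $w>0$.

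With $\Gamma^g=(wI-H_g)^{-1}$, the identity $R_g^2=I$ gives
\[
 \Phi=\Big(w-\sum_{s=1}^q\frac1{w-sx_1}\Big)I-Q-\sum_{g=1}^k\eps_g^2\Big((\Gamma^g_{00}+\Gamma^g_{LL})\,I+2\,\Gamma^g_{0L}R_g\Big).
\]
Expand $\Phi$ in the basis $I,T_1,\dots,T_k$, and divide the coefficient of $T_g$ by $\eps_g^{L+2}$. Use the coordinates $\xi_g=x_g/w$ and $\eta=1/w>0$. By Lemma~\ref{le:gadget}, up to nonvanishing factors the limit system is
\[
 \eta^2\rho(\xi_1)=1,\qquad f_g(\xi_g,\eta)=0\quad(g\in[k]).
\]
For $0<\xi_1<1/q$, the first equation has the simple solution $\eta=\rho(\xi_1)^{-1/2}$, and $wI\succ F$ holds at $\eps=0$. Along this curve, $f_1$ has $q^2-1$ simple zeros by Lemma~\ref{le:zeros}. Each of the other $D-2$ equations has $q-1$ simple zeros. So the limit system has at least $(q^2-1)(q-1)^{D-2}$ nonsingular solutions. This number is at least $(q-1)^D$ and at least $2$.

For $g<k$, the variable $x_{g+1}$ occurs only in $Q$ and in $H_{g+1}$. The latter is divisible by $\eps_{g+1}=\eps_g^{L+4}$. Thus $\eps_g^{-L-3}\,\partial\pen/\partial x_{g+1}$ converges to $\diag(T_g,0)$, and Lemma~\ref{le:transfer}(2) applies.
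\end{proof}

\subsection{Consequences}

\begin{cor}[Maximal numbers of equilibria]\label{co:summary}
\begin{enumerate}
\item For $4\le m\le n$ we have $\log N(m,n)=\Theta\big(m^2\log(2n/m)\big)$, with absolute constants.
\item For games of rank one on $\sym_n\times\sym_n$, the maximal number of components of the equilibrium set is $2^{\Theta(n^2)}$.
\item For fixed $m\ge2$ and $n\to\infty$ we have $G(m,n)=\Theta(n^{m(m+1)/2})$.
\end{enumerate}
\end{cor}

\begin{proof}
Combine Theorem~\ref{th:upper} with Theorems~\ref{th:all}, \ref{th:rankone} and~\ref{th:fixed}, respectively. For (1), use $\lfloor m/4\rfloor\ge m/8$ and $\lfloor2\sqrt r\rfloor\ge(2r)^{1/3}$ for $r\ge1$.
\end{proof}

A \emph{vertex} of a convex set is a point whose normal cone has full dimension.

\begin{cor}[Vertices of spectrahedra]\label{co:vertices}
For every $t\ge1$ there is a spectrahedron of order $4t-1$, and a compact one of order $6t$, with at least $2^{t^2}$ vertices. For fixed $m\ge2$ there are spectrahedra of order $n$ in $\R^{D_m}$ with $\Omega(n^{D_m})$ vertices.
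\end{cor}

\begin{proof}
We show that a regular node is a vertex of $\{(x,w):wI-\pen(x)\succeq0\}$. Let $V$ be the matrix of the node, and let $P\succeq0$. The affine function $\langle VPV^T,wI-\pen(x)\rangle$ is nonnegative on the spectrahedron and vanishes at the node. At the node, $d\Phi=V^T\,d(wI-\pen)\,V$, so this function has the same gradient as $\langle P,\Phi\rangle$. By regularity, these gradients fill a cone of full dimension.

Now use the pencils from Theorems~\ref{th:rankone} and~\ref{th:fixed}. For compactness, add the constraint $X\succeq0$ of order $2t$ and one large upper bound on $w$. Neither is active at the nodes.
\end{proof}

\section{Examples}\label{se:examples}

\begin{example}
For $t=1$, the construction of Theorem~\ref{th:rankone} already works with $\eps=1$. The pencil is
\[
 \pen(x,z)=\begin{pmatrix}z&-1&x\\-1&-z&x\\x&x&-1\end{pmatrix},
\]
and it has the regular nodes $x=\pm\sqrt2$, $z=0$, $w=1$. Put $x=4X_{12}$ and $z=2(X_{11}-X_{22})$. The game on $\sym_2\times\sym_3$ has the payoffs
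\[
 p_2=\langle\pen(x,z),Y\rangle,\qquad p_1=-p_2+8X_{12}(Y_{12}+Y_{13}+Y_{23}).
\]
Up to a term that does not depend on $X$, we have $p_1=2xY_{12}-z(Y_{11}-Y_{22})$. The two nodes give the stable equilibria
\[
 X=\frac14\begin{pmatrix}2&x\\x&2\end{pmatrix},\qquad
 Y=\frac16\begin{pmatrix}2&0&x\\0&2&x\\x&x&2\end{pmatrix},\qquad x=\pm\sqrt2 .
\]
\end{example}

\begin{example}
For $t=2$, order the pairs as $(1,1),(2,2),(1,2),(2,1)$ and write $y_g=\eps_gx_g$. Then $E$ and the left-right block of $E^TE$ are
\[
 \begin{pmatrix}y_1&0&y_1&0\\y_3&y_4&y_4&y_3\\0&y_2&0&y_2\end{pmatrix}
 \qquad\text{and}\qquad
 \begin{pmatrix}y_1^2+y_3y_4&y_3^2\\y_4^2&y_2^2+y_3y_4\end{pmatrix}.
\]
The term $y_3y_4$ is of higher order in $\eps$ than $y_1^2$ and $y_2^2$. So three rows carry four independent squares, which gives $16$ nodes. In general, $2t-1$ rows carry $t^2$ squares.
\end{example}

\section{Outlook}\label{se:outlook}

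Our bounds leave three gaps. First, we do not determine the constant in the exponent of $N(n,n)=2^{\Theta(n^2)}$. Second, for fixed $m$ and arbitrary games, we only know that $N(m,n)$ lies between $\Omega(n^{D_m})$ and $O(n^{2D_m})$. Degenerate games might thus have many more components than generic games have equilibria. Third, the games of Theorem~\ref{th:all} have unrestricted rank, and we do not know whether rank one suffices for intermediate formats such as $n=m^{3/2}$.

Our games of rank one also use payoffs of very different magnitudes. It would be interesting to achieve the same counts with rational payoffs of polynomial bitsize.

\end{document}
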